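# Sharp Safeguard Tolerances for Multi-Step Inertial Regularized Methods for Hierarchical Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the multi-step inertial regularized subgradient extragradient and Tseng methods of Jiang, Wang and Yao in Hilbert spaces. The lower-level mapping is Lipschitzian and monotone on the feasible set. The upper-level mapping is strongly monotone, hemicontinuous and of linear growth. The known theorems cut each inertial term off at a summable length $\sigma_n=o(\beta_n)$, where $\beta_n$ is the regularization parameter. For vanishing, nonsummable $\beta_n$, we prove that $\sigma_n=o(\sqrt{\beta_n})$ suffices for strong convergence when the positive caps on the inertial coefficients have sum at most one. A mild regularity condition on $\beta_n$ is used when the sum equals one. No cut-off is needed when the caps satisfy an explicit quadratic inequality, and $\sigma_n=o(\beta_n)$ suffices for all caps. Three finite-dimensional examples show that these results are sharp. For $\beta_n=n^{-p}$ with $0<p\le1$ and $\sigma_n=n^{-q}$, we thus determine exactly which positive caps and exponents give convergence on every problem.

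**Keywords:** hierarchical variational inequality problem; multi-step inertial method; regularization; strong convergence; sharp parameter conditions

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Its solutions form the set $\mathrm{VI}(C,A)$. For monotone Lipschitzian $A$, Tseng's method [1] of 2000 and the subgradient extragradient method of Censor et al. [2] of 2011 converge weakly, using one projection onto $C$ per iteration.

Given a strongly monotone $F:H\to H$, the hierarchical variational inequality problem (HVIP) selects one solution of (1):

$$\text{Find }\hat x\in\mathrm{VI}(C,A)\text{ such that }\langle F\hat x,x-\hat x\rangle\ge0,\quad\forall x\in\mathrm{VI}(C,A).\tag{2}$$

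In 2008, Maingé [3] solved such problems for Lipschitzian $F$ by a hybrid extragradient-viscosity method. In 2020, Hieu et al. [4,5] used the mapping $A+\beta_nF$ to obtain a regularized subgradient extragradient method (RSEGM) and a regularized Tseng's extragradient method (RTEGM).

Inertial methods take each step from an extrapolated point $x_n+\alpha_n(x_n-x_{n-1})$. In 2001, Alvarez and Attouch [6] proved weak convergence of the inertial proximal method when $0\le\alpha_n\le\alpha<1$ and $\sum\alpha_n\|x_n-x_{n-1}\|^2<+\infty$. They showed that the latter condition is automatic for nondecreasing coefficients if $\alpha<1/3$. Attouch and Cabot [7] treated more general coefficients, and Dong et al. [8] used several previous steps. In 2020, Boţ et al. [9] obtained a bound for the inertial Tseng method with adaptive step sizes.

In 2021, Jiang, Wang and Yao [10] applied the RSEGM and RTEGM steps at the point

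$$w_n=x_n+\sum_{i=1}^N\alpha_{i,n}(x_{n-i+1}-x_{n-i}),\qquad \alpha_{i,n}=\min\Big\{\alpha_i,\frac{\sigma_{i,n}}{\|x_{n-i+1}-x_{n-i}\|}\Big\}.$$

We call $\alpha_i$ the *caps* and $\sigma_{i,n}$ the *tolerances*. For generalized Lipschitzian hemicontinuous $F$, they proved strong convergence under the conditions

$$\beta_n\to0,\qquad\sum\beta_n=+\infty,\tag{3}$$

$$\sum\beta_n^2<+\infty,\quad\frac{\beta_{n+1}-\beta_n}{\beta_n^2}\to0,\quad\frac{\sigma_{i,n}}{\beta_n}\to0,\quad\sum_n\sigma_{i,n}<+\infty.\tag{4}$$

Tolerances of order $o(\beta_n)$ are customary in strong convergence theorems; see also [11]. They allow the inertia to be treated as an error term. In 2025, Marques Alves et al. [12] obtained ergodic gap bounds for a one-step inertial regularized method with Lipschitzian mappings in finite dimensions. For monotone $F$, they assume that $\alpha_n/\beta_n$ is nonincreasing and $\sum\alpha_n\|x_n-x_{n-1}\|^2/\beta_n<+\infty$. In 2026, Boţ et al. [13] proved rates and weak convergence for a non-inertial method with a convex outer objective, under a geometric condition on the lower level.

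In this paper, we determine how large the tolerances in the methods of [10] may be. Let the caps be positive, let $\sigma_n$ be a common tolerance, and let $\mu\in(0,1)$ be the parameter of the step-size rule. Put

$$s=\sum_{i=1}^N\alpha_i,\qquad\Lambda=\sum_{i=1}^N(2i-1)\alpha_i+s^2,\qquad\kappa=\frac{1-\mu}{1+\mu}.\tag{5}$$

Under (3) and conditions (CD1)–(CD3) below, both methods behave as follows.

| Caps | Strong convergence holds if | It fails on some problem if |
|---|---|---|
| $\Lambda\le\kappa(1-s)^2$ | $\sigma_n$ is arbitrary | never |
| $\Lambda>\kappa(1-s)^2$ and $s\le1$ | $\sigma_n/\sqrt{\beta_n}\to0$ | $\inf\sigma_n/\sqrt{\beta_n}>0$ |
| $s>1$ | $\sigma_n/\beta_n\to0$ | $\inf\sigma_n/\beta_n>0$ |

For convergence at $s=1$, we also assume

$$\sup_n\big|\beta_{n+1}^{-1/2}-\beta_n^{-1/2}\big|<+\infty.\tag{6}$$

The counterexamples are constructed for every nonincreasing $\{\beta_n\}$ satisfying (3) and (6).

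The main contribution is the middle row together with its two exact boundaries. There, the inertial terms can be much longer than the regularizing step, so they cannot be treated as errors. For $N=1$, the strict form of the inequality in the first row is the unrelaxed case of condition (21) in [9], which concerns weak convergence with nondecreasing coefficients.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$, $\rightharpoonup$ for weak convergence, and $a^+=\max\{a,0\}$. The letters $c$ and $M$ denote positive constants that may change from line to line.

**Definition 1.** *A mapping $F:H\to H$ is called*

(i) *monotone on $C$ if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$;*

(ii) *$\eta$-strongly monotone ($\eta>0$) if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$;*

(iii) *hemicontinuous if $F(x+ty)\rightharpoonup Fx$ as $t\to0$, for all $x,y\in H$;*

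(iv) *generalized Lipschitzian if $\|Fx-Fy\|\le K(\|x-y\|+1)$ for some $K$ and all $x,y\in H$;*

(v) *of linear growth if $\|Fx\|\le K(1+\|x\|)$ for some $K$ and all $x\in H$.*

**Remark 1.** Property (iv) implies (v). The continuous strongly monotone function $x+\sum_{k\ge1}2^k\min\{1,(x-2^k)^+\}$ on $\mathbb R$ satisfies (v) but not (iv).

The following facts are standard; see [10, Lemmas 1–3].

**Lemma 1.** *A strongly monotone hemicontinuous mapping on $H$ has exactly one solution of its variational inequality on each nonempty closed convex set.*

**Lemma 2.** *If $A$ is hemicontinuous and monotone on $C$, then $\mathrm{VI}(C,A)$ consists of the points $\bar x\in C$ with $\langle Ax,x-\bar x\rangle\ge0$ for all $x\in C$. In particular, it is closed and convex.*

**Lemma 3.** *The projection $P_C$ is nonexpansive. A point $q\in C$ equals $P_Cx$ if and only if $\langle x-q,y-q\rangle\le0$ for all $y\in C$. In that case, $\|q-y\|^2\le\|x-y\|^2-\|x-q\|^2$ for all $y\in C$.*

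We impose the following conditions.

**(CD1)** $A$ is $L$-Lipschitzian on $H$ and monotone on $C$.

**(CD2)** $F$ is $\eta$-strongly monotone, hemicontinuous and of linear growth.

**(CD3)** $\mathrm{VI}(C,A)\ne\emptyset$.

By Lemmas 1 and 2, HVIP (2) then has a unique solution $\hat x$.

## 3. Multi-Step Inertial RSEGM

We allow any nonnegative coefficients below the safeguarded values, with the convention $\sigma/0=+\infty$.

---

**Algorithm 1** Multi-step inertial RSEGM

**Initialization:** Take $\lambda_1>0$, $\mu\in(0,1)$, caps $\alpha_1,\dots,\alpha_N>0$, tolerances $\sigma_n\in(0,+\infty]$, and positive numbers $\beta_n$ satisfying (3). Take $x_0,x_1\in H$ and set $x_k=x_0$ for $k<0$. For $n\ge1$, perform the following steps.

**Step 1.** With $\Delta_k=x_{k+1}-x_k$, put

$$w_n=x_n+\sum_{i=1}^N\alpha_{i,n}\Delta_{n-i},\qquad0\le\alpha_{i,n}\le\min\Big\{\alpha_i,\frac{\sigma_n}{\|\Delta_{n-i}\|}\Big\}.\tag{7}$$

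**Step 2.** Put $y_n=P_C[w_n-\lambda_n(Aw_n+\beta_nFw_n)]$.

**Step 3.** Put $x_{n+1}=P_{T_n}[w_n-\lambda_n(Ay_n+\beta_nFw_n)]$, where

$$T_n=\{z\in H:\langle w_n-\lambda_n(Aw_n+\beta_nFw_n)-y_n,z-y_n\rangle\le0\}.$$

**Step 4.** Put $\lambda_{n+1}=\min\{\lambda_n,\mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$ if $Aw_n\ne Ay_n$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

Taking the largest coefficients in (7) is called the *maximal rule*. It is the rule of [10] with a common tolerance. Different tolerances $\sigma_{i,n}$ are covered by (7) with $\sigma_n=\max_i\sigma_{i,n}$.

We use the notation

$$r_n=\|x_n-\hat x\|,\quad R_n=\|w_n-\hat x\|,\quad d_n=\|\Delta_n\|,\quad g_n=\|x_{n+1}-w_n\|,$$

$$\Gamma_n=\langle Fw_n,y_n-\hat x\rangle,\quad\mu_n=\frac{\mu\lambda_n}{\lambda_{n+1}},\quad\kappa_n=\frac{1-\mu_n}{1+\mu_n}.$$

By Step 4, $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_1,\mu/L\}$, and

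$$\lambda_n\|Aw_n-Ay_n\|\le\mu_n\|w_n-y_n\|,\qquad\mu_n\ge\mu,\qquad\sum(\mu_n-\mu)\le\frac{\mu(\lambda_1-\lambda)}{\lambda}.\tag{8}$$

In particular, $\mu_n\to\mu$, and $\kappa-\kappa_n$ is nonnegative and summable. In the convergence proofs, $n$ is always large enough that $\mu_n\le(1+\mu)/2$.

**Lemma 4.** *The iterates of Algorithm 1 satisfy*

$$\|x_{n+1}-y_n\|\le\mu_n\|w_n-y_n\|,\qquad r_{n+1}^2\le R_n^2-\kappa_ng_n^2-2\lambda_n\beta_n\Gamma_n.\tag{9}$$

**Proof.** Let $a=\|w_n-y_n\|$ and $b=\|x_{n+1}-y_n\|$. By Lemma 3, $C\subset T_n$ and $y_n=P_{T_n}[w_n-\lambda_n(Aw_n+\beta_nFw_n)]$. Nonexpansiveness and (8) give $b\le\mu_na$. Lemma 3 also gives

$$r_{n+1}^2\le R_n^2-g_n^2-2\lambda_n\langle Ay_n+\beta_nFw_n,x_{n+1}-\hat x\rangle.$$

Since $x_{n+1}\in T_n$,

$$a^2+b^2-g_n^2=2\langle w_n-y_n,x_{n+1}-y_n\rangle\le2\lambda_n\langle Aw_n+\beta_nFw_n,x_{n+1}-y_n\rangle.$$

Combining these inequalities with (8) and $\langle Ay_n,y_n-\hat x\rangle\ge0$, we obtain

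$$r_{n+1}^2\le R_n^2-(a^2+b^2-2\mu_nab)-2\lambda_n\beta_n\Gamma_n.$$

Finally, $g_n\le a+b$ and

$$a^2+b^2-2\mu_nab-\kappa_n(a+b)^2=\frac{2(\mu_na-b)(a-\mu_nb)}{1+\mu_n}\ge0.\qquad\square$$

We have $\|y_n-\hat x\|\le R_n+\lambda_1\|Aw_n+\beta_nFw_n\|$, and both mappings have linear growth. Together with (9), this gives

$$\|w_n-y_n\|\le Mg_n,\qquad\|Fw_n\|+g_n\le M(1+R_n),\qquad|\Gamma_n|\le M(1+R_n^2).\tag{10}$$

The next lemma replaces the comparison with the regularization path used in [10]. Its weak cluster point argument is in the spirit of [3].

**Lemma 5.** *For each $\varepsilon>0$, there are $\delta,c>0$ such that the following hold for all large $n$ with $R_n\ge\varepsilon$:*

(a) *if $g_n\le\delta R_n$, then $\Gamma_n\ge\eta R_n^2/2$;*

(b) *$r_{n+1}^2\le R_n^2-c(\beta_nR_n^2+g_n^2)$.*

**Proof.** If (a) fails, then along a subsequence $R_n\ge\varepsilon$, $g_n/R_n\to0$ and $\Gamma_n<\eta R_n^2/2$. Strong monotonicity gives

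$$\Gamma_n\ge\eta R_n^2+\langle F\hat x,w_n-\hat x\rangle-\|Fw_n\|\|w_n-y_n\|.$$

The last product is $o(R_n^2)$ by (10). Hence, eventually along the subsequence,

$$\langle F\hat x,w_n-\hat x\rangle\le-\eta R_n^2/4.\tag{11}$$

Thus $R_n$ is bounded and $w_n-y_n\to0$ along it. Passing to a further subsequence, $w_n\rightharpoonup\bar x$ and $y_n\rightharpoonup\bar x\in C$. For $x\in C$, monotonicity and Lemma 3 yield

$$\langle Ax,x-y_n\rangle\ge\langle Ay_n,x-y_n\rangle\ge\Big\langle\frac{w_n-y_n}{\lambda_n}+Ay_n-Aw_n-\beta_nFw_n,\,x-y_n\Big\rangle\to0.$$

So $\bar x\in\mathrm{VI}(C,A)$ by Lemma 2. But (11) gives $\langle F\hat x,\bar x-\hat x\rangle\le-\eta\varepsilon^2/4$, contradicting (2).

If $g_n\le\delta R_n$, then (b) follows from (a) and (9). Otherwise, (10) gives $\beta_n(|\Gamma_n|+R_n^2)\le M\beta_ng_n^2$, and (b) follows from (9) because $\beta_n\to0$. $\square$

**Theorem 1.** *Assume (CD1)–(CD3), and let $s,\Lambda,\kappa$ be given by (5). Every sequence generated by Algorithm 1 converges strongly to the solution $\hat x$ of HVIP (2) in each of the following cases:*

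(i) *$\sigma_n/\beta_n\to0$;*

(ii) *$\sigma_n/\sqrt{\beta_n}\to0$, and either $s<1$, or $s=1$ and (6) holds;*

(iii) *$\Lambda\le\kappa(1-s)^2$.*

**Proof of (i) and (ii).** In both cases, $\sigma_n^2=o(\beta_n)$ and $\|w_n-x_n\|\le N\sigma_n\to0$. Fix $\varepsilon>0$. Call $I=\{m,\dots,m'\}$ an *excursion* if $r_n\ge2\varepsilon$ for all $n\in I$. Below, $m$ is large, constants may depend on $\varepsilon$ but not on $I$, and $o(1)$ tends to zero as $m\to\infty$, uniformly in $m'$.

Put

$$\ell_n=R_n-r_{n+1},\qquad b_n=R_n-r_n,\qquad\rho_n=r_{n+1}-r_n=b_n-\ell_n,\qquad q_n=d_n/r_n.$$

On $I$, we have $b_n\le N\sigma_n$ and $\varepsilon\le R_n\le2r_n$. Lemma 5(b) gives $\ell_n\ge c(\beta_n+g_n^2/r_n^2)$. Since $d_n\le g_n+N\sigma_n$ and $r_{n+1}\le R_n\le 2r_n$, it follows that

$$\ell_n\ge c(\beta_n+q_n^2),\qquad q_n\le3\qquad(n\in I).\tag{12}$$

We claim that every excursion with large $m$ satisfies

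$$r_{m'+1}\le r_m+\varepsilon-\frac14\sum_{n\in I}\ell_n.\tag{13}$$

This implies the assertion. Indeed, (3), (12) and (13) show that $r_n<2\varepsilon$ infinitely often. If $r_{m-1}<2\varepsilon$ and $m$ is large, then $R_{m-1}\le3\varepsilon$, so $r_m\le4\varepsilon$ by (9) and (10). Thus (13) gives $\limsup r_n\le5\varepsilon$, and $\varepsilon$ is arbitrary.

In case (i), $b_n\le N\sigma_n\le\ell_n/2$, which proves (13).

For case (ii), we estimate only the radial component of the inertia. Let $e_k=(x_k-\hat x)/r_k$. For $k,k+1\in I$,

$$\langle e_k,\Delta_k\rangle\le\rho_k,\qquad\|e_{k+1}-e_k\|\le2q_k.$$

Let $I'=\{n\in I:n\ge m+N\}$ and $Q_n=\sum_{i=1}^Nq_{n-i}$. For $n\in I'$, we get $\langle e_n,\Delta_{n-i}\rangle\le\rho_{n-i}+2Q_nd_{n-i}$. Using $2r_nR_n\le r_n^2+R_n^2$ and (7), we deduce

$$b_n\le\langle e_n,w_n-x_n\rangle+\frac{\|w_n-x_n\|^2}{2r_n}\le\sum_{i=1}^N\alpha_{i,n}\rho_{n-i}+M\sigma_n(Q_n+\sigma_n).\tag{14}$$

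Moreover, $\sigma_n=o(\sqrt{\beta_n})$ and (12) imply

$$\sum_{n\in I'}\Big(\sigma_nQ_n+\sigma_n^2+\frac{\sigma_n^2Q_n^2}{\beta_n}\Big)\le o(1)\sum_{n\in I'}(\beta_n+Q_n^2)\le o(1)\sum_{n\in I}\ell_n.\tag{15}$$

*The case $s<1$.* Following the device of [6], take positive parts in (14) and sum over $I'$. Since $\rho_k\le b_k^+$ on $I$, and the indices in $I\setminus I'$ contribute $o(1)$, we obtain

$$(1-s)\sum_{n\in I}b_n^+\le o(1)+o(1)\sum_{n\in I}\ell_n.$$

Summing $\rho_n=b_n-\ell_n$ now gives (13).

*The case $s=1$.* Let $a=\min_i\alpha_i>0$. For $n\in I'$, put $X_n=\max_{1\le i\le N}\rho_{n-i}^+$. If $Q_n\le N\sigma_n/(a\varepsilon)$, then (12) and (14) give

$$b_n\le X_n+M\sigma_n^2\le X_n+\ell_n/2.$$

Otherwise, $d_{n-j}>2\sigma_n/a$ for some $j\in\{1,\dots,N\}$. Then (7) forces $\alpha_{j,n}\le a/2$, so $\sum_i\alpha_{i,n}\le1-a/2$. With a suitable constant $M_1$, (14) gives

$$b_n\le(1-a/2)X_n+(a/2)M_1\sigma_nQ_n\le\max\{X_n,M_1\sigma_nQ_n\}.$$

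Define $f_n=M_1\sigma_nQ_n$ and $Y_n=\max\{X_n,f_n\}$ on $I'$, and $f_n=Y_n=N\sigma_n$ on $I\setminus I'$. We have proved

$$\rho_n\le Y_n-\ell_n/2\qquad(n\in I).\tag{16}$$

By (3) and (6), $\beta_{n+1}/\beta_n\to1$. Hence there is $\gamma>0$ with $\ell_k/2\ge\gamma(\beta_k+\dots+\beta_{k+N-1})$ on $I$. Induction using (16) therefore yields

$$Y_n\le\max_{m\le k\le n}\Big(f_k-\gamma\sum_{j=k}^{n-1}\beta_j\Big)^+\qquad(n\in I).\tag{17}$$

Since $Q_k\le3N$ on $I'$, we have $f_k=O(\sigma_k)=o(\sqrt{\beta_k})$ on $I$. For $0\le j\le4f_k/(\gamma\beta_k)$, condition (6) gives

$$\beta_{k+j}^{-1/2}\le\beta_k^{-1/2}+Mj\le2\beta_k^{-1/2},$$

so $\beta_{k+j}\ge\beta_k/4$. Thus the $k$th term in (17) is nonzero for at most $1+4f_k/(\gamma\beta_k)$ values of $n$. By (15),

$$\sum_{n\in I}Y_n\le\sum_{k\in I}\Big(f_k+\frac{4f_k^2}{\gamma\beta_k}\Big)\le o(1)+o(1)\sum_{n\in I}\ell_n.$$

Summing (16) proves (13). $\square$

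**Proof of (iii).** Since $\Lambda\ge s+s^2$, the hypothesis implies $s<1$. Put

$$\nu=\kappa(1-s),\qquad\bar t=\frac1{1-s},\qquad\theta_n=r_{n+1}^2-r_n^2,\qquad\psi_n=\theta_n+\nu d_n^2.$$

The hypothesis reads $\bar t\Lambda\le\nu$.

*Step 1: a recursive inequality.* From the identity

$$2\langle x_n-\hat x,\Delta_{n-i}\rangle=\theta_{n-i}+d_{n-i}^2+2\sum_{j=1}^{i-1}\langle\Delta_{n-j},\Delta_{n-i}\rangle$$

we obtain

$$|2\langle x_n-\hat x,\Delta_{n-i}\rangle-\theta_{n-i}|\le Z_{i,n}:=i\,d_{n-i}^2+\sum_{j=1}^{i-1}d_{n-j}^2.\tag{18}$$

Let

$$Z_n=\sum_{i=1}^N\alpha_i(Z_{i,n}+sd_{n-i}^2)=\sum_{j=1}^Nc_jd_{n-j}^2,\qquad c_j=(j+s)\alpha_j+\sum_{i>j}\alpha_i.$$

Note that $\sum_jc_j=\Lambda$. Since $\|w_n-x_n\|^2\le s\sum_i\alpha_id_{n-i}^2$, (18) gives

$$R_n^2-r_n^2\le\sum_i\alpha_{i,n}\theta_{n-i}+Z_n-(\alpha_1-\alpha_{1,n})d_{n-1}^2.$$

Next, $\Delta_n$ is the convex combination of $(x_{n+1}-w_n)/(1-s)$, the vectors $\Delta_{n-i}$, and $0$, with weights $1-s$, $\alpha_{i,n}$, and $s-\sum_i\alpha_{i,n}$. The variance identity gives

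$$\frac{g_n^2}{1-s}+\sum_i\alpha_{i,n}d_{n-i}^2-d_n^2\ge\alpha_{1,n}\|\Delta_n-\Delta_{n-1}\|^2+(\alpha_1-\alpha_{1,n})d_n^2.$$

Insert these two inequalities into (9). As $\nu<1$ and $d_n^2+d_{n-1}^2\ge\frac12\|\Delta_n-\Delta_{n-1}\|^2$, we get

$$\psi_n-\sum_i\alpha_{i,n}\psi_{n-i}-Z_n\le-\frac{\nu\alpha_1}2\|\Delta_n-\Delta_{n-1}\|^2+(\kappa-\kappa_n)g_n^2-2\lambda_n\beta_n\Gamma_n.\tag{19}$$

*Step 2: an energy.* We use a multi-step form of the weights of Attouch and Cabot [7]. By the contraction principle in the supremum norm, there is a sequence $t_n\in[1,\bar t]$ with $t_n=1+\sum_i\alpha_{i,n+i}t_{n+i}$. Define $\tau_{j,n}=\sum_{i=j}^N\alpha_{i,n+i-j}t_{n+i-j}$, with $\tau_{N+1,n}=0$. Then $\tau_{1,n+1}=t_n-1$ and $\tau_{j,n}=\alpha_{j,n}t_n+\tau_{j+1,n+1}$. Set

$$V_n=r_n^2+\sum_{j=1}^N\tau_{j,n}\psi_{n-j}+\bar t\sum_{j=1}^N\Big(\sum_{l\ge j}c_l\Big)d_{n-j}^2.$$

These relations, $\bar t\Lambda\le\nu$ and $t_n\le\bar t$ give

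$$\begin{aligned}V_{n+1}-V_n&=\theta_n+(t_n-1)\psi_n-t_n\sum_i\alpha_{i,n}\psi_{n-i}+\bar t\Lambda d_n^2-\bar tZ_n\\&\le t_n\Big(\psi_n-\sum_i\alpha_{i,n}\psi_{n-i}-Z_n\Big).\end{aligned}\tag{20}$$

By (18), $\psi_{n-j}\ge-r_n^2/\nu-Z_{j,n}$. Also, $0\le\tau_{j,n}\le\bar t\sum_{i\ge j}\alpha_i$, and

$$\sum_j\Big(\sum_{i\ge j}\alpha_i\Big)Z_{j,n}=\sum_j\Big(\sum_{i\ge j}i\alpha_i\Big)d_{n-j}^2,\qquad\sum_{l\ge j}c_l\ge\sum_{i\ge j}i\alpha_i+s\alpha_N.$$

Therefore

$$V_n\ge\Big(1-\frac{\bar t}\nu\sum_ii\alpha_i\Big)r_n^2+\bar ts\alpha_N\sum_jd_{n-j}^2.$$

The first coefficient is positive because $\sum_ii\alpha_i<\Lambda$. An upper bound follows directly from (18), so

$$c\Big(r_n^2+\sum_{j=1}^Nd_{n-j}^2\Big)\le V_n\le M\Big(r_n^2+\sum_{j=1}^Nd_{n-j}^2\Big).\tag{21}$$

In particular, $g_n^2+|\Gamma_n|\le M(1+V_n)$ by (10). Choose a summable sequence $\epsilon_n\ge0$ with $t_n(\kappa-\kappa_n)g_n^2\le\epsilon_n(1+V_n)$, and put

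$$\pi_n=\prod_{k\ge n}(1+\epsilon_k),\qquad E_n=\pi_n(1+V_n),\qquad G_n=2\pi_{n+1}t_n\lambda_n\Gamma_n.$$

Then $\pi_n\downarrow1$. By (19) and (20), from some index $n_0$ on,

$$E_{n+1}=E_n-u_n-\beta_nG_n,\qquad u_n\ge c\|\Delta_n-\Delta_{n-1}\|^2,\qquad|G_n|\le ME_n,\tag{22}$$

where the equality defines $u_n$.

*Step 3: convergence.* Only second differences are controlled in (22), so we keep a record of past dissipation. Let $D_{n_0}=0$, $D_{n+1}=(D_n+u_n)/2$ and $W_n=E_n+D_n$. Then

$$W_{n+1}=W_n-D_{n+1}-\beta_nG_n\le(1+M\beta_n)W_n.\tag{23}$$

Fix $\varepsilon>0$. We claim that there is $c>0$ such that $W_{n+1}\le W_n-c\beta_n$ for all large $n$ with $W_n\ge1+\varepsilon$.

Suppose not. Then, along a subsequence, $W_n\ge1+\varepsilon$ and

$$\limsup\,(D_{n+1}/\beta_n+G_n)\le0.\tag{24}$$

All limits in the proof of the claim are along this subsequence. By (22) and (24), $D_{n+1}=o(E_n)$. Since $D_n\le2D_{n+1}$, we get $\liminf V_n\ge\varepsilon$ and $E_n=O(V_n)$.

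For each fixed $j\ge0$, we have $u_{n-j}\le2^{j+1}D_{n+1}=o(E_n)$. Using (22), and in particular $(1-M\beta_k)E_k\le E_{k+1}+u_k$, we obtain

$$E_{n-j}\le(1+o(1))E_n,\qquad\|\Delta_{n-j}-\Delta_n\|=o(\sqrt{E_n}).$$

For fixed $J$, it follows that $\|x_n-x_{n-J}-J\Delta_n\|=o(\sqrt{E_n})$. By (21), $\limsup d_n/\sqrt{E_n}\le M/J$, with $M$ independent of $J$. Hence $d_{n-j}=o(\sqrt{V_n})$ for $0\le j\le N$.

Now (21) gives $R_n^2\ge cV_n$ eventually, and $g_n=o(R_n)$. Lemma 5(a) implies $\liminf G_n>0$, contradicting (24). This proves the claim.

By the claim and (3), $W_n<1+\varepsilon$ infinitely often. Together with (23), the claim then gives $\limsup W_n\le1+\varepsilon$. Since $1+V_n\le W_n$ and $\varepsilon$ is arbitrary, $V_n\to0$. Thus $x_n\to\hat x$ by (21). $\square$

**Remark 2.**

(i) Case (i) already contains Theorem 1 of [10], with three of the four conditions in (4) removed. Zero caps can be enlarged, since (7) is an inequality.

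(ii) Conditions (3) and (4) imply (6). Condition (6) also holds for $\beta_n=n^{-p}$ with $0<p\le1$.

(iii) For $N=1$, case (ii) covers the coefficient $1$ and Nesterov-type coefficients $(n-1)/(n+2)$, provided (6) holds and the inertial term is cut off at length $o(\sqrt{\beta_n})$.

## 4. Multi-Step Inertial RTEGM

The same conclusions hold when the second projection is replaced by Tseng's correction.

---

**Algorithm 2** Multi-step inertial RTEGM

Use Algorithm 1 with Step 3 replaced by

$$x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n).$$

---

**Theorem 2.** *Assume (CD1)–(CD3). In each of the cases (i)–(iii) of Theorem 1, every sequence generated by Algorithm 2 converges strongly to the solution $\hat x$ of HVIP (2).*

**Proof.** Step 3 of Algorithm 1 entered the proofs of (10), Lemma 5 and Theorem 1 only through (9), so it suffices to verify (9). With $a=\|w_n-y_n\|$ and $b=\|x_{n+1}-y_n\|$, (8) gives $b\le\mu_na$. Expanding about $y_n$, we have

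$$r_{n+1}^2=R_n^2-a^2+b^2-2\langle w_n-x_{n+1},y_n-\hat x\rangle.$$

Furthermore,

$$w_n-x_{n+1}=[w_n-\lambda_n(Aw_n+\beta_nFw_n)-y_n]+\lambda_nAy_n+\lambda_n\beta_nFw_n.$$

By Lemmas 2 and 3, the inner product above is at least $\lambda_n\beta_n\Gamma_n$. Finally, $b\le\mu_na$ implies $a^2-b^2\ge\kappa_n(a+b)^2\ge\kappa_ng_n^2$. $\square$

## 5. Sharpness Examples

We now show that the tolerances cannot be enlarged, even under the maximal rule and with linear $F$.

**Theorem 3.** *Fix $\lambda_1>0$, $\mu\in(0,1)$ and positive caps. Let $\{\beta_n\}$ be positive and nonincreasing and satisfy (3) and (6). Suppose that, for some $c_0>0$, one of the following holds:*

(a) *$s\le1$, $\Lambda>\kappa(1-s)^2$, and $\sigma_n\ge c_0\sqrt{\beta_n}$ for all $n$;*

(b) *$s>1$ and $\sigma_n\ge c_0\beta_n$ for all $n$.*

*Then there are a problem satisfying (CD1)–(CD3), with $\dim H\le5$ and $F$ linear, and starting points for which neither Algorithm 1 nor Algorithm 2 with the maximal rule converges to $\hat x$.*

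**Proof.** Dividing $A$ and $F$ by $\lambda_1$ reduces the construction to $\lambda_1=1$. Examples 1–3 treat $s<1$, $s=1$ and $s>1$, respectively. In each, $0\in C$ and $A0=F0=0$, so $\hat x=0$. We regard $\mathbb C$ as a real Hilbert space and write $\mathrm i$ for the imaginary unit.

**Example 1.** Let (a) hold with $s<1$. We construct an unstable oscillation whose amplitude stays at least of order $\sqrt{\beta_n}$. Its square produces a drift that overcomes the regularization. Rotations were used to test inertial parameter bounds in [14].

*Choice of constants.* Put $\Psi_i(p_1,\dots,p_N)=(p_i-1)/(p_1\cdots p_i)$, and fix $s'\in(s,1)$. At $(1,\dots,1)$, the function $\Psi_i$ vanishes and its derivative is the $i$th coordinate map. Choose $\rho\in(0,1)$ so that $s(1-\rho)^{-N}<1$ and each $\Psi_i$ is $(s'/s)$-Lipschitzian, in the maximum norm, on $\{p\in\mathbb C^N:\max_j|p_j-1|\le\rho\}$.

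Let $P(z)=1+\sum_i\alpha_i\Psi_i(z,\dots,z)$ and $t=z/P(z)$. For $z=e^{\mathrm i\vartheta}$, Taylor expansion gives

$$P(z)=1+\mathrm is\vartheta+\tfrac12(\Lambda-s^2)\vartheta^2+O(\vartheta^3),\qquad t=1+\mathrm i(1-s)\vartheta+O(\vartheta^2),$$

$$|P(z)|^2\big(1-|t|^2-\kappa|1-t|^2\big)=\big(\Lambda-\kappa(1-s)^2\big)\vartheta^2+O(\vartheta^3).$$

Take $\vartheta>0$ small, and then increase $|z|$ slightly. We obtain $z$ and a nonreal $t$ such that $|z|>1$, $|z-1|\le\rho$, $|t-1|\le(1-s')\rho$, and

$$0<1-|t|^2-\kappa|1-t|^2=\frac2{1+\mu}\operatorname{Re}\big[(1-t)\overline{(t+\mu)}\big].$$

In particular, $|t|<1$. For $\mu'\in(0,\mu)$ close to $\mu$, the number $\zeta=(t+\mu')/(1+\mu')$ satisfies

$$b_0:=\operatorname{Re}\frac{1-t}\zeta>0,\qquad|t-\zeta|=\mu'|1-\zeta|.$$

Put $v=(1,\delta)$ and $v'=(\zeta,0)$ in $\mathbb C^2$. For small $\delta>0$, there is $\mu''<\mu$ with $\|tv-v'\|\le\mu''\|v-v'\|$. Since $t$ is nonreal, there is a real multiple $\varphi$ of $\mathrm it$ with $\operatorname{Re}\varphi>\delta^{-2}$.

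*The problem.* Define complex-linear maps $B$ and $G$ on $\mathbb C^2$ by

$$Bv=v-v',\qquad Bv'=(1-t)v,\qquad G(u_1,u_2)=\Big(u_1-\frac{u_2}\delta,\ \frac{u_1}\delta+(\varphi-\delta^{-2})u_2\Big).$$

Then $G$ is strongly monotone and $Gv=(0,\varphi\delta)$. Let $H=\mathbb C^2\times\mathbb R$, $C=\mathbb C\times\{0\}\times[-2,2]$ and $\chi(\xi)=\min\{|\xi|,1\}^2$. For small $\varepsilon>0$, put

$$A(u,h)=\big(Bu,\ \varepsilon(P_{[-2,2]}h-1)\chi(u_1)\big),\qquad F(u,h)=(Gu,\varepsilon h).$$

The last component of $A$ is $7\varepsilon$-Lipschitzian. For $k,k'\in[-3,1]$ and real $a,a'$,

$$(ka^2-k'a'^2)(k-k')=(ka-k'a')^2-kk'(a-a')^2\ge-9(a-a')^2.$$

Since $\langle Bu,u\rangle=b_0|u_1|^2$ for $u=(u_1,0)$, the mapping $A$ is monotone on $C$ if $9\varepsilon\le b_0$. We also require $7\varepsilon\le\mu-\mu''$.

*The iterates.* Start from $x_0=x_1=(v,0)$. We show inductively that $\lambda_n=1$ and $x_n=(\xi_nv,h_n)$ with $|h_n|\le7/4$. Write $w_n=(\tilde\xi_nv,\tilde h_n)$, and let $\check h_n$ be the last component of $w_n-Aw_n-\beta_nFw_n$.

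As long as $\tilde h_n,\check h_n\in[-2,2]$, we have $y_n=(\tilde\xi_nv',\check h_n)$. With $\dot h_n=h_{n+1}-h_n$, Algorithm 2 gives

$$\xi_{n+1}=t\tilde\xi_n,\qquad\dot h_n=\sum_i\alpha_{i,n}\dot h_{n-i}+f_n,\qquad f_n=\varepsilon(1-\check h_n)\chi(\zeta\tilde\xi_n)-\varepsilon\beta_n\tilde h_n.\tag{25}$$

Also, $\|Aw_n-Ay_n\|\le(\mu''+7\varepsilon)\|w_n-y_n\|$, so $\lambda_{n+1}=1$.

The normal vector defining $T_n$ is $\mathbf n_n=(0,-\beta_n\varphi\delta\tilde\xi_n,0)$. It is orthogonal to $x_{n+1}-y_n$ because $\varphi\in\mathrm it\mathbb R$. Algorithm 1 projects $x_{n+1}+\mathbf n_n$ onto $T_n$, and hence produces the same point $x_{n+1}$.

While (25) holds, $|\dot h_n|\le M_0\varepsilon$, where $M_0=(3+2\beta_1)/(1-s)$. Thus $\tilde h_n$ and $\check h_n$ differ from $h_n$ by $O(\varepsilon)$, uniformly in $n$. For small $\varepsilon$, we have $f_n\le0$ whenever $h_n\ge3/2$. During a run of such indices, the maximum of the positive parts of the last $N$ increments shrinks by the factor $s$ every $N$ steps. The symmetric statement holds when $h_n\le-3/2$. Consequently,

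$$|h_{n+1}|\le\frac32+\frac{NM_0\varepsilon}{1-s}\le\frac74$$

for small $\varepsilon$. This closes the induction.

*A lower bound for the oscillation.* The ratios $z_n=\xi_n/\xi_{n-1}$ equal $1$ for $n\le1$ and satisfy

$$z_{n+1}=t\Big(1+\sum_i\alpha_{i,n}\Psi_i(z_n,\dots,z_{n-N+1})\Big).$$

By induction, $|z_{n+1}-1|\le|t-1|+s'\rho\le\rho$. In particular, $\xi_n\ne0$.

Call $n$ *active* if $\alpha_{i,n}<\alpha_i$ for some $i$. At an inactive index, $z=tP(z)$ gives

$$|z_{n+1}-z|\le s'\max_{1\le i\le N}|z_{n-i+1}-z|.$$

As $|z|>1$, there is $J$ such that $|z_{n+1}|\ge1$ whenever $n-J+1,\dots,n$ are inactive. Therefore

$$|\xi_n|\ge(1-\rho)^{J+1}|\xi_m|\quad\text{if }m<n\text{ and no index strictly between them is active}.\tag{26}$$

Let $k_n=|\xi_n|+\beta_n$. Then $|f_n|\le Mk_n$. Since $\beta_{n+1}/\beta_n\to1$, we also have $k_{n-i}\le(1-\rho)^{-N}k_n$ for $1\le i\le N$ and large $n$. As $s(1-\rho)^{-N}<1$, induction in (25) gives $|\dot h_n|\le Mk_n$. Hence $d_{n-i}\le Mk_n$ for $1\le i\le N$.

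At a large active index $m$, it follows that $c_0\sqrt{\beta_m}\le\sigma_m\le M(|\xi_m|+\beta_m)$, so $|\xi_m|\ge c\sqrt{\beta_m}$. Apply (26) with the last large active index before $n$, or with a fixed large index if there is none. Since $\beta_n$ is nonincreasing, $|\xi_n|\ge c\sqrt{\beta_n}$ for all large $n$.

*Nonconvergence.* Suppose $x_n\to0$. Then $\tilde h_n,\check h_n\to0$, while $\chi(\zeta\tilde\xi_n)\ge c\beta_n$. Thus $f_n\ge c\beta_n$ for large $n$. By (25), the negative parts of $\dot h_n$ then decay geometrically, and $\dot h_n$ is at least $c\beta_n$ minus a summable term. Hence $h_n\to+\infty$ by (3), a contradiction.

**Example 2.** Let (a) hold with $s=1$. Take $H=\mathbb C$, the closed unit disc $C$, $A=0$ and $Fx=\varepsilon(1-\mathrm i)x$, where $\varepsilon\beta_1\le1/2$. Both algorithms become

$$x_{n+1}=P_C[(1-\varepsilon\beta_n+\mathrm i\varepsilon\beta_n)w_n].$$

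The multiplier has modulus at least $1-\varepsilon\beta_n$ and argument in $[\varepsilon\beta_n,2\varepsilon\beta_n]$. We show that the iterates can stay on the unit circle.

Suppose $x_{n-N},\dots,x_n$ lie on the circle, with $x_{k+1}=e^{\mathrm i\omega_k}x_k$ and $0\le\omega_k\le\bar\omega\le1/(2N)$. Put $\Omega=\max_i\omega_{n-i}$, $l_i=\min\{\alpha_id_{n-i},\sigma_n\}$ and $l=\sum_il_i\le\Omega$. Then

$$\frac{w_n}{x_n}=1+\sum_il_i(\sin\vartheta_i+\mathrm i\cos\vartheta_i),\qquad\vartheta_i=\frac{\omega_{n-i}}2+\sum_{j=1}^{i-1}\omega_{n-j}.$$

We have $\sin\vartheta_i\ge d_{n-i}/2$ and $\vartheta_i\le N\Omega$. The Cauchy–Schwarz inequality and $s=1$ give $l^2\le\sum_il_id_{n-i}$. Hence, with $M$ depending only on $N$,

$$|w_n|\ge1+\frac{l^2}2,\qquad(1-M\Omega^2)l\le\arg\frac{w_n}{x_n}\le\frac l{1+l^2/2}.\tag{27}$$

Let $a=\min_i\alpha_i$, and fix $\bar\omega$ so small that $(1-(M+1)\bar\omega^2)(1+a)\ge1$. Put $\gamma_n=3\sqrt{\varepsilon\beta_n}$. For small $\varepsilon$, we have $2\gamma_n\le\sigma_n$ for all $n$.

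Assume in addition that $\omega_{n-i}\ge\gamma_n$ for all $i$. Set $l'=\sum_i\alpha_i\min\{\omega_{n-i},2\gamma_n\}\ge\gamma_n$. Then $l\ge(1-\Omega^2)l'\ge2\gamma_n/3$, so $|w_n|\ge1+2\varepsilon\beta_n$. Thus $x_{n+1}$ lies on the circle. For small $\varepsilon$, (27) gives

$$(1-(M+1)\Omega^2)l'+\frac{\gamma_n^2}9\le\omega_n\le\frac{\bar\omega}{1+\bar\omega^2/2}+2\varepsilon\beta_1\le\bar\omega.$$

If $\Omega\le2\gamma_n$, the left side is at least $\gamma_n-4(M+1)\gamma_n^3+\gamma_n^2/9\ge\gamma_n$ for small $\varepsilon$. Otherwise, $l'\ge(1+a)\gamma_n$, and the left side is at least $\gamma_n$ by the choice of $\bar\omega$. Since $\gamma_n$ is nonincreasing, our assumptions pass from $n$ to $n+1$.

To start the induction, take $x_0=1$ and $x_1=e^{\mathrm i\bar\omega}$. For $\varepsilon=0$, (27) and $\alpha_1>0$ give $|w_n|>1$ and $0<\omega_n<\bar\omega$ for $1\le n<N$. These finitely many iterates depend continuously on $\varepsilon$, so the assumptions hold at $n=N$ for small $\varepsilon>0$. Hence $|x_n|=1$ for all $n$.

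**Example 3.** Let (b) hold. Take $H=\mathbb R$, $C=[-1,1]$, $A=0$, $Fx=\varepsilon x$ and $x_0=x_1=-1$. Both algorithms become $x_{n+1}=P_C[(1-\varepsilon\beta_n)w_n]$.

Fix $s'\in(1,s)$ and an integer $k_0\ge\max\{2/(s'-1),4/\alpha_N\}$. Put $v_0=k_0\varepsilon/2$. Take $\varepsilon$ so small that $\varepsilon\beta_1\le1/2$, $(1-\varepsilon\beta_1)s\ge s'$ and $sv_0\le c_0$. If $0\le v\le v_0$ and $\Delta_{n-i}\ge v\beta_n$ for all $i$, then $w_n-x_n\ge sv\beta_n$, and so

$$(1-\varepsilon\beta_n)w_n-x_n\ge(s'v-\varepsilon x_n)\beta_n.\tag{28}$$

Consider an index $m$ such that

$$x_m\le-1+\varepsilon\beta_1,\qquad0\le\Delta_{m-i}\le\varepsilon\beta_1\quad(1\le i\le N).\tag{29}$$

This holds for $m=1$. Since $|\Delta_n|\le s\max_i|\Delta_{n-i}|+\varepsilon\beta_1$, the next $k_0N$ iterates stay below $-1/2$ if $\varepsilon$ is small, independently of $m$.

By (28) and the monotonicity of $\beta_n$, we get $\Delta_n\ge(k\varepsilon/2)\beta_n$ in the $k$th block of $N$ steps, for $1\le k\le k_0$. Since $s'v_0-\varepsilon\ge v_0$, the bound $\Delta_n\ge v_0\beta_n$ then persists until the step that reaches $1$. By (3), there is a first index $n_1>m$ with $x_{n_1}=1$.

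For $n_1\le n\le n_1+N-2$, we have inductively $x_n=1$, $\Delta_{n-N}\ge v_0\beta_n$, and $\Delta_{n-i}\ge0$ for all $i$. Indeed, these properties imply

$$(1-\varepsilon\beta_n)w_n-1\ge(\alpha_Nv_0/2-\varepsilon)\beta_n\ge0,$$

so $x_{n+1}=1$. At $n=n_1+N-1$, we still have $w_n\ge1$, and hence $-\varepsilon\beta_1\le\Delta_n\le0$.

Thus the sequence $\{-x_n\}$ satisfies (29) at $m=n_1+N$. By symmetry, the iterates visit both $1$ and $-1$ infinitely often. This completes the proof of Theorem 3. $\square$

Theorems 1–3 give a complete answer for power sequences.

**Corollary 1.** *Fix $\lambda_1>0$, $\mu\in(0,1)$ and positive caps. Let $\beta_n=n^{-p}$ with $0<p\le1$, and let $\sigma_n=n^{-q}$ with $q\in\mathbb R$. Algorithm 1 with the maximal rule converges strongly to $\hat x$, for every problem satisfying (CD1)–(CD3) and all starting points, if and only if*

$$\Lambda\le\kappa(1-s)^2,\qquad\text{or}\qquad s\le1\ \text{ and }\ q>p/2,\qquad\text{or}\qquad q>p.$$

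*The same equivalence holds for Algorithm 2.*

For these sequences, the theorems of [10] require $1/2<p<1$ and $q>1$.

## 6. Conclusions

Theorems 1–3 strengthen the two convergence theorems of [10] in the following ways:

(i) For positive caps with $s\le1$, summable tolerances of order $o(\beta_n)$ are replaced by arbitrary tolerances of order $o(\sqrt{\beta_n})$, assuming (6) when $s=1$. If $\Lambda\le\kappa(1-s)^2$, no safeguard is needed.

(ii) The orders $o(\sqrt{\beta_n})$ and $o(\beta_n)$, and both boundaries between the three regimes, are exact in the sense of Theorem 3.

(iii) Square summability of $\beta_n$ is removed. Slow variation is also removed, apart from the weaker condition (6) at $s=1$. The generalized Lipschitz condition on $F$ is weakened to linear growth.

The sharpness statements concern the class (CD1)–(CD3) and the adaptive step-size rule. In Example 1, monotonicity of $A$ is required only on $C$, as in [10]. We have not determined how much the first regime grows if $A$ is monotone on all of $H$ or if $\lambda_1L\le\mu$.
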